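\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Reduction of High-Dimensional L\'evy-Driven Ornstein--Uhlenbeck Drift Estimation to Gaussian Matrix Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
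\maketitle

\begin{abstract}
We give a randomized polynomial-time algorithm that converts discrete observations of a $d$-dimensional L\'evy-driven Ornstein--Uhlenbeck process into its drift matrix plus independent Gaussian noise of variance $O(1/T)$. It can also return a continuous path of the Brownian Ornstein--Uhlenbeck process with the same drift. We assume a bounded and uniformly stable drift, a bounded noise covariance and a nondegenerate localized stationary covariance, with known bounds, and a mesh below a fixed constant. The noise law is unknown and needs only two moments. For $n$ observations over a horizon $T\gtrsim d\log^4n$, the total variation error is $O(d^2\log^5n/n)$. If the noise has identity covariance and bounded directional moments of some order $p>2$, and the mesh is small, the Brownian path is shorter than the original by an arbitrarily small fraction. Minimax bounds therefore transfer in both directions for every structural class and every bounded loss. For low-rank-plus-sparse drifts we obtain simultaneous confidence intervals and, under a spikiness bound, component recovery, without a discretization term. Both thresholds are sharp up to logarithms: uniformly over the model class, no such Gaussian reduction exists if $T=o(d)$ or $n=o(d^2/\log^2d)$.
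\end{abstract}

\section{Introduction}

The drift matrix of a multivariate Ornstein--Uhlenbeck (OU) process records how each coordinate of a mean-reverting system responds to the others. Its estimation in high dimension has been studied one structure and one noise model at a time. Sparse drifts were treated for Brownian noise by \citet{GM2019} and \citet{CMP2020}, and for L\'evy noise by \citet{DS2024} and \citet{DJ2026}. Nearly low-rank drifts were treated by \citet{MPP2026}.

\citet{Palaisti2026} considers a low-rank-plus-sparse drift, which models a few common modes together with a network of direct interactions. Her analysis has two separate halves: the convex geometry of noisy matrix decomposition \citep{ANW2012}, and concentration for the process. It leaves open minimax lower bounds, recovery of the two components, and inference for entries. Like that of \citet{DJ2026}, it carries a discretization error $d^2\Delta^2$ and, in the presence of jumps, requires a horizon of order at least $d^2$.

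The separation suggests a more basic question. Does the process contribute anything to the statistical problem except a noise level? If it does not, then all of these questions, for all structures, are questions about a matrix observed in Gaussian noise.

We observe the solution of
\begin{equation}
dX_t=-AX_t\,dt+dZ_t\label{eq:ou}
\end{equation}
at times $0,\Delta,\dots,n\Delta=T$. The drift $A$ is bounded and uniformly stable, $Z$ is a L\'evy martingale of unknown law with bounded covariance, the localized stationary covariance is nondegenerate, and $\Delta$ is below a fixed constant. Using only the data and the constants in these conditions, we construct a random matrix $Y$ with
\begin{equation}
\TV\Bigl(Y,\;A+\frac{\sigma_0}{\sqrt T}\,G\Bigr)\lesssim\frac{d^2\log^5n}{n}
\qquad\text{whenever }T\gtrsim d\log^4n.\label{eq:intro}
\end{equation}
Here $G$ has independent standard normal entries and $\sigma_0$ is a known bounded constant (Theorem~\ref{thm:main}). With the same error we can produce a continuous path of \eqref{eq:ou} in which $Z$ has been replaced by a standard Brownian motion (Theorem~\ref{thm:brownian}). For identity noise covariance, bounded directional moments of order $p>2$ and small mesh, only a small fraction of the horizon is lost. In this sense Brownian noise is least favourable for all decision problems at once. Conversely, \eqref{eq:intro} cannot hold with vanishing error over the model class if $T=o(d)$ or $n=o(d^2/\log^2d)$, whatever the constant $\sigma_0$ (Theorem~\ref{thm:lower}).

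The proof uses no central limit theorem. It has four ingredients. First, scalar multipliers and exponential clocks make a vector martingale Gaussian through an identity of characteristic functions. Second, predictable instruments are chosen by feedback, so that the random compensator in this identity equals the parameter. Third, increments are filtered at the level $\sqrt{T/d}$, up to logarithms, which can be far below the size $\sqrt d$ of a typical jump. The resulting bias is large but almost independent of the state, and an intercept removes it. Fourth, a complex Gaussian perturbation passes from the transition matrix to its logarithm without discretization bias.

For a drift $A=L+S$ with $\rank L\le r$, $\|S\|_0\le s$ and $\|L\|_\infty\le\alpha/d$, an existing matrix decomposition program applied to $Y$ gives
\[
\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\lesssim\frac{rd+s\log d}{T}+\frac{\alpha^2s}{d^2}.
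\]
Each noise regime in \citet[Table~1]{DJ2026} and \citet[Table~1]{Palaisti2026} already forces $T\gtrsim d$ and $n\gtrsim d^2$ for bounded mesh. Up to logarithms our sampling conditions are thus no stronger than theirs, and for jump noise the required horizon falls from $d^2$ to $d$.

Our results are deficiency bounds in the sense of \citet{LeCam1964}. Asymptotic equivalence is known for nonparametric diffusion and autoregression models of fixed dimension \citep{DR2007,GN2006,GL2014}. Exactly normal sequential estimators of a scalar drift parameter are classical for continuously observed diffusions \citep{LS2001}. Our instrument recursion is a blocked form of the decorrelation of \citet{DMST2018}; see also \citet{DJM2019}. Those papers prove central limit theorems for low-dimensional projections. Approximating a signed kernel by a Markov kernel is the method of \citet{LBP2024,LBP2025}, who treat specified location families as sources. Other borrowed devices are credited where they are used.

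\section{Model, observation scheme, and reduction}\label{sec:model}

\subsection{The L\'evy-driven OU model}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\TV$ is the total variation distance between the laws of its arguments. The letter $G$, with or without subscripts, denotes a $d\times d$ standard Gaussian matrix independent of the other variables in the same expression.

Fix $M,K,R\ge1$ and $a,\lambda>0$, called the \emph{model constants}. Put $\Lambda=K^2/(2a)$ and
\[
\mathcal A:=\{A\in\R^{d\times d}:\|A\|_\op\le M,\ \|e^{-tA}\|_\op\le Ke^{-at}\text{ for all }t\ge0\}.
\]

\begin{assumption}\label{ass:model}
The process \eqref{eq:ou} satisfies the following conditions.
\begin{enumerate}
\item $A\in\mathcal A$, and $Z$ is a square-integrable L\'evy martingale with L\'evy measure $\nu$ and covariance $\Sigma:=\Cov(Z_1)\preceq I$.
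\item $X_0$ is independent of $Z$, and $\E|X_0|^2\le\Lambda d$.
\item Under the invariant law $\pi$, $C_\loc:=\E_\pi[XX^\top\one_{\{|X|^2\le Rd\}}]\succeq\lambda I$.
\end{enumerate}
\end{assumption}

The bound $\Sigma\preceq I$ is a normalization, since rescaling $X$ leaves $A$ unchanged. The law $\pi$ is that of $\int_0^\infty e^{-tA}dZ_t$. It is centered, and its covariance $C_\infty$ satisfies
\[
C_\infty\preceq C_A:=\int_0^\infty e^{-tA}e^{-tA^\top}dt\preceq\Lambda I.
\]
Thus both $X_0\sim\pi$ and $X_0=0$ are allowed. The third condition is the localized covariance condition of \citet{DJ2026} and \citet{Palaisti2026}. It holds in the following situations.

\begin{proposition}\label{prop:design}
Let $A\in\mathcal A$ and $c_*I\preceq\Sigma\preceq I$ with $c_*>0$. Then $C_\infty\succeq c_*I/(2M)$.
\begin{enumerate}
\item[(a)] Suppose that $\sup_{|u|=1}\int\langle u,z\rangle^2|z|^2\nu(dz)\le c^*d$, or that $\sup_{|u|=1}\int|\langle u,z\rangle|^p\nu(dz)\le c^*$ for some $p>2$. For every $\delta>0$, $C_\loc\succeq(1-\delta)C_\infty$ once $R$ exceeds a constant independent of $d$.
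\item[(b)] If the Brownian part of $Z$ has covariance at least $c_*I$, then the third condition of Assumption~\ref{ass:model} holds with $R,\lambda$ independent of $d$, whatever the jumps.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows from $|e^{-tA^\top}u|\ge e^{-Mt}|u|$. Let $|u|=1$. Under the first hypothesis of (a), the fourth-cumulant formula gives
\[
\E_\pi\langle u,X\rangle^2|X|^2=u^\top C_\infty u\,\tr C_\infty+2|C_\infty u|^2+\int_0^\infty\!\!\int\langle u,e^{-tA}z\rangle^2|e^{-tA}z|^2\nu(dz)dt=O(d).
\]
Hence $u^\top(C_\infty-C_\loc)u=O(1/R)$. Under the second hypothesis, Kunita's inequality \citep[Theorem~4.4.23]{Applebaum2009} gives $\E_\pi|\langle u,X\rangle|^p=O(1)$. Since $\pi(|X|^2>Rd)\le\Lambda/R$, H\"older's inequality gives $u^\top(C_\infty-C_\loc)u=O(R^{2/p-1})$.

For (b), split $X\sim\pi$ into its independent Gaussian and jump parts $X'$ and $X''$. By symmetry of $X'$,
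\[
u^\top C_\loc u\ge\E\bigl[\langle u,X'\rangle^2\one_{\{|X'|^2\le Rd/4\}}\bigr]\,\Prob(|X''|^2\le Rd/4).
\]
Apply (a) to the first factor and Markov's inequality to the second.
\end{proof}

Write $X_k$ for the observation at time $k\Delta$. The exact transition is
\begin{equation}
X_{k-1}-X_k=\Delta DX_{k-1}-\xi_k,\qquad D:=\frac{I-e^{-\Delta A}}{\Delta}.\label{eq:var}
\end{equation}
The innovations $\xi_k$ are i.i.d., centered and independent of the past. They satisfy $\Cov(\xi_k)\preceq q\Delta I$ with $q:=e^{2M\Delta}$.

Fix $\varepsilon\in(0,1/20]$, let $n\ge3$, and put $\ell=\log n$. Until the end of Section~\ref{sec:main} we assume
\begin{equation}
\Delta\le\frac1{2M},\qquad T\ge C_1d\ell^4,\qquad n\ge C_1d^2\ell^5.\label{eq:regime}
\end{equation}
The symbols $C,c$ denote positive constants that depend only on $\varepsilon$ and the model constants. The constant $C_1$ has the same dependence and is chosen last, as large as needed. Note that $1\le T\le n$.

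\subsection{The reduction}\label{sec:construction}

We first construct a matrix $Y_D$ whose law is nearly Gaussian with mean $D$. The passage from $D$ to $A$ is made in Section~\ref{sec:operations}.

\paragraph{Localization.} Let $b^2=R_1d$ with $R_1\ge R$, and define
\[
\chi(x):=\min\{1,(2-|x|/b)_+\},\qquad z(x):=\chi(x)\binom x1\in\R^{d+1},\qquad\mathcal C:=\E_\pi[z(X)z(X)^\top].
\]
The upper left block of $\mathcal C$ dominates $C_\loc$, and its last diagonal entry is at least $1-\Lambda/R_1$. Its off-diagonal block is $\E_\pi[(\chi^2-1)X]$, which has norm at most $\Lambda/\sqrt{R_1}$. We fix $R_1$ so large that
\begin{equation}
(1-\varepsilon)\diag(C_\loc,1)\preceq\mathcal C\preceq\diag(\Lambda I,1).\label{eq:Cbounds}
\end{equation}
Put $\kappa=2\max\{1,\Lambda,1/\lambda\}$, $\chi_k=\chi(X_{k-1})$ and $z_k=z(X_{k-1})$.

\paragraph{Folds and pilot.} Let $J=\lceil4\ell\rceil$. Split $\{1,\dots,n\}$ chronologically into intervals $\mathcal K_0,\dots,\mathcal K_J$, with $|\mathcal K_0|=\lfloor\varepsilon n\rfloor$ and $|\mathcal K_j|=\lfloor\varepsilon n/J\rfloor$ for $j\ge2$. Put $T_j=\Delta|\mathcal K_j|$, so that $T_1\ge(1-2\varepsilon)T$. Define
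\[
\mathcal C_j:=\frac{\Delta}{T_j}\sum_{k\in\mathcal K_j}z_kz_k^\top,\qquad P_0:=\binom{I_d}{0}\in\R^{(d+1)\times d},\qquad\Omega:=P_0^\top\mathcal C_0^{-1}P_0.
\]
With $a_k=\one_{\{|X_k-X_{k-1}|\le\sqrt T\}}$, the pilot estimator is
\[
\widehat D:=\Bigl(\sum_{k\in\mathcal K_0}a_k\chi_k^2(X_{k-1}-X_k)X_{k-1}^\top\Bigr)\Bigl(\Delta\sum_{k\in\mathcal K_0}a_k\chi_k^2X_{k-1}X_{k-1}^\top\Bigr)^{-1}.
\]
If this inverse does not exist, or if $\kappa^{-1}I\preceq\mathcal C_0\preceq\kappa I$ fails, we stop and return $(\Omega,Y_D)=(I,0)$. In all cases $\kappa^{-1}I\preceq\Omega\preceq\kappa I$.

\paragraph{Filter.} Let $\eta^2=c_\eta T/(d\ell^4)$, where the small constant $c_\eta$ is fixed in the proof of Proposition~\ref{prop:D}. For $k\notin\mathcal K_0$, put
\[
y_k:=X_{k-1}-X_k-\Delta\widehat DX_{k-1},\qquad\psi(y):=(1-|y|^2/\eta^2)_+.
\]
Using fresh randomness, draw $f_k\sim\mathrm{Bernoulli}(\psi(y_k))$. Independently draw a standard exponential variable $E_k$ and a pair $(\zeta_k,v_k)$ from the law $\omega$ of Lemma~\ref{lem:multiplier} below.

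\paragraph{Instruments.} For $j=1,\dots,J$ and $k\in\mathcal K_j$, define
\begin{equation}
V_k:=\frac1{T_j}P_{j-1}^\top\mathcal C_0^{-1}z_k,\qquad P_j:=P_{j-1}-\Delta\sum_{k\in\mathcal K_j}E_kf_kz_kV_k^\top.\label{eq:feedback}
\end{equation}
As a safeguard, $P_j$ is reset to zero if $\|P_j\|_\op>e^{-j}/\ell$. Hence $|V_k|\le C\sqrt d/T$ always.

\paragraph{Output.} With sums over $k\notin\mathcal K_0$, let
\[
U_k:=f_k\chi_ky_kV_k^\top,\qquad\Gamma:=\sum_kv_k\vecop(U_k)\vecop(U_k)^\top,\qquad\mathcal S:=\frac qT\,\Omega\otimes I_d.
\]
Given all of the above, draw independent matrices $N_1,N_2$ with
\[
\vecop N_1\sim\mathcal N\bigl(0,(1+10\varepsilon)\mathcal S-\Gamma\bigr),\qquad\vecop N_2\sim\mathcal N(0,\varepsilon\mathcal S).
\]
Take $N_1=0$ if its covariance is not positive semidefinite. The output is
\begin{equation}
Y_D:=\widehat D+\sum_k\zeta_kU_k+N_1+N_2.\label{eq:YD}
\end{equation}

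\section{A Gaussian identity for martingales}\label{sec:identity}

The multipliers are designed so that each observation enters the characteristic function through an affine factor. Only its conditional mean can then affect the law of the output.

\begin{lemma}\label{lem:multiplier}
Let $\tau=C'\ell^{3/2}/\varepsilon$, where $C'$ is a sufficiently large universal constant. There are a probability measure $\omega$ and a signed measure $\omega^*$ on $\R\times\{1,\tau^2\}$ such that $\int v\,d\omega\le1+\varepsilon$, the total mass of $|\omega-\omega^*|$ is at most $n^{-2}$, and
\begin{equation}
\int e^{iu\zeta+vu^2/2}\,\omega^*(d\zeta,dv)=1+iu\qquad(u\in\R).\label{eq:affine}
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_v$ be the $\mathcal N(0,v)$ density and $p=\varepsilon/\tau^2$. Define
\[
h(x):=(1+x/\tau^2)\varphi_{\tau^2}(x)-(1-p)\varphi_{\tau^2-1}(x-1),\qquad
\omega^*:=(1-p)\delta_{(1,1)}+h(x)dx\otimes\delta_{\tau^2}.
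\]
Then $e^{\tau^2u^2/2}\int e^{iux}h(x)dx=1+iu-(1-p)e^{iu+u^2/2}$. This proves \eqref{eq:affine} and $\int h=p$.

For $|x|\le4\tau\sqrt\ell$, put $w=x/\tau^2$, so that $|w|\le4\sqrt\ell/\tau$. Then
\[
\log\frac{\varphi_{\tau^2-1}(x-1)}{\varphi_{\tau^2}(x)}
=-\tfrac12\log(1-\tau^{-2})+\frac{w-w^2/2-\tau^{-2}/2}{1-\tau^{-2}}
=\log(1+w)+O(\ell^{3/2}/\tau^3).
\]
The error term is at most $p$ when $C'$ is large. Since $(1-p)e^p\le1$, we have $h\ge0$ on this interval. Gaussian tail bounds outside it give $\int h_-\le5n^{-9/2}$.

Define $\omega$ by replacing $h$ with $ph_+/\int h_+$. The mass of $|\omega-\omega^*|$ is $2\int h_-\le n^{-2}$, and $\int v\,d\omega=1-p+p\tau^2\le1+\varepsilon$.
\end{proof}

For dependent data, the factors $1+i\langle t,\mu_k\rangle$ left by \eqref{eq:affine} are random. An exponential clock cancels them, because $\E e^{-iuE}=1/(1+iu)$ for a standard exponential variable $E$.

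\begin{proposition}\label{prop:martingale}
Let $(U_k,\zeta_k,v_k,E_k)$ be a sequence of length at most $n$, adapted to a filtration $(\mathcal G_k)$, where the $U_k$ are vectors with $|U_k|\le u_0$. Suppose that $(\zeta_k,v_k)\sim\omega$ and $E_k\sim\mathrm{Exp}(1)$ are independent of each other and jointly independent of $(\mathcal G_{k-1},U_k)$. Put
\[
\mu_k=\E[U_k\mid\mathcal G_{k-1}],\qquad\Gamma=\sum_kv_kU_kU_k^\top.
\]
Let $\mathcal V\succeq0$ be deterministic. Given all these variables, let $N\sim\mathcal N(0,\mathcal V-\Gamma)$, with $N=0$ if $\Gamma\not\preceq\mathcal V$. Then
\[
\TV\Bigl(\sum_k(\zeta_kU_k-E_k\mu_k)+N,\ \mathcal N(0,\mathcal V)\Bigr)\le\frac1n+\Prob\bigl(\Gamma\not\preceq\mathcal V-\tau^2u_0^2I\bigr).
\]
\end{proposition}

\begin{proof}
Let $S_k$ and $\Gamma_k$ be the partial sums of $\zeta_kU_k-E_k\mu_k$ and $v_kU_kU_k^\top$. Replace $U_k$ and $\mu_k$ by zero from the first $k$ at which $\Gamma_{k-1}\not\preceq\mathcal V-\tau^2u_0^2I$. This change is predictable, and it has an effect only on the event in the statement. After it, $\Gamma_{k-1}+vU_kU_k^\top\preceq\mathcal V$ for all $k$ and all $v\le\tau^2$.

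Let $Q_k$ be the law of $S_k+(\mathcal V-\Gamma_k)^{1/2}g$, where $g$ is an independent standard Gaussian vector. Thus $Q_0=\mathcal N(0,\mathcal V)$. By independence, $Q_k=\int Q_k^{\zeta,v}d\omega$, where $Q_k^{\zeta,v}$ is the law obtained by fixing $(\zeta_k,v_k)=(\zeta,v)$. By \eqref{eq:affine}, the signed measure $\int Q_k^{\zeta,v}d\omega^*$ has Fourier transform
\[
\E\Bigl[e^{i\langle t,S_{k-1}\rangle-t^\top(\mathcal V-\Gamma_{k-1})t/2}\,\bigl(1+i\langle t,U_k\rangle\bigr)\,e^{-iE_k\langle t,\mu_k\rangle}\Bigr].
\]
Given $\mathcal G_{k-1}$, the last two factors are independent, with means $1+i\langle t,\mu_k\rangle$ and $(1+i\langle t,\mu_k\rangle)^{-1}$. The signed measure is therefore $Q_{k-1}$. Hence $\TV(Q_k,Q_{k-1})\le n^{-2}$, and summing over $k$ proves the claim.
\end{proof}

\section{Two operations on a Gaussian observation}\label{sec:operations}

\subsection{Taking the matrix logarithm}

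The next proof combines Gaussian cloning \citep{BBH2018} with the use of imaginary noise to debias an analytic function \citep{Stefanski1989}.

\begin{lemma}\label{lem:log}
Let $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ and $\sigma_D^2\in[1/T,5/T]$ be known. Put $\sigma_A^2=(1+\varepsilon)(1+6M\kappa\Delta)^2\sigma_D^2$. There is a randomized map which, for every $A\in\mathcal A$, sends $Y=D+\sigma_DG\Omega^{1/2}$ to a matrix within total variation $Cd^2\ell^{3/2}/n$ of $A+\sigma_AG\Omega^{1/2}$.
\end{lemma}

\begin{proof}
For complex matrices with $\|B\|_\op\le3M/2$, let $g(B)=\sum_{j\ge1}\Delta^{j-1}B^j/j$. Since $\Delta M\le1/2<\log2$, we have $\|D\|_\op\le1.3M$ and $g(D)=A$. Termwise differentiation and $\Delta\|B\|_\op\le3/4$ give
\begin{equation}
\|g'(B)[H]-H\|_F\le6M\Delta\|H\|_F,\qquad\|g''(B)[H,H']\|_F\le16\Delta\|H\|_F\|H'\|_\op.\label{eq:derivatives}
\end{equation}
Form
\[
Y':=Y-\sigma_D\varepsilon^{1/2}G_1\Omega^{1/2},\qquad
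B:=Y+\sigma_D\bigl(\varepsilon^{-1/2}G_1+i(1+1/\varepsilon)^{1/2}G_2\bigr)\Omega^{1/2}.
\]
These are jointly Gaussian and uncorrelated, hence independent. The real and imaginary parts of $W:=B-D$ are i.i.d., so $e^{i\vartheta}W$ has the law of $W$ for every real $\vartheta$. With probability at least $1-1/n$,
\[
\|W\|_\op\le r_0:=C\sqrt{d\ell/T}\le M/5.
\]
Return zero if $\|B\|_\op>3M/2$. Otherwise compute
\[
\operatorname{Re}\{g(B)+g'(B)[Y'-B]\}=A+\operatorname{Re}\rho(W)+\operatorname{Re}g'(B)[Y'-D],
\]
where $\rho(W):=g(D+W)-g(D)-g'(D+W)[W]$.

Given $B$, the last term is centered Gaussian with a known covariance. By \eqref{eq:derivatives}, the map $H\mapsto\operatorname{Re}g'(B)[H\Omega^{1/2}]\Omega^{-1/2}$ has norm at most $1+6M\kappa\Delta$ on real matrices. We can therefore add Gaussian noise that completes this term to $\sigma_AG\Omega^{1/2}$, with $G$ independent of $B$. The result is the output.

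It remains to remove $\rho$. Let $\Pi$ be the Frobenius projection onto the convex set $\{\|W\|_\op\le r_0\}$, and put
\[
F:=\sigma_A^{-1}\operatorname{Re}\rho(\Pi W)\,\Omega^{-1/2}.
\]
The map $\rho$ is holomorphic, $\rho(0)=0$, and $\Pi$ commutes with multiplication by $e^{i\vartheta}$. Averaging over $\vartheta$ gives $\E F=0$. Since $\rho'(W)[H]=-g''(D+W)[H,W]$, the map $\rho\circ\Pi$ is $16\Delta r_0$-Lipschitz. Thus $F$ is a $C\Delta r_0$-Lipschitz function of a standard Gaussian vector, and $\|F\|_F\le C\Delta r_0^2\sqrt{dT}$.

Let $F'$ be an independent copy of $F$. Gaussian concentration, applied conditionally on $F'$, bounds the chi-square divergence of $F+G$ from $G$ by
\[
\E e^{\langle F,F'\rangle}-1\le\exp(C\Delta^4r_0^6dT)-1\le\exp(Cd^4\ell^3/n^2)-1.
\]
By \eqref{eq:regime}, $\TV(F+G,G)\le Cd^2\ell^{3/2}/n$.
\end{proof}

\subsection{Generating a Brownian path}

Let $\mathbb W_A^{t}$ be the law on $C([0,t],\R^d)$ of the stationary solution of \eqref{eq:ou} driven by a standard Brownian motion. A Gaussian observation of $A$ can answer adaptively chosen linear queries until its information is used up. The same principle underlies adaptive composition in Gaussian differential privacy \citep{ST2022}.

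\begin{lemma}\label{lem:path}
Let $\epsilon\in(0,1]$ and $C'd\ell\le T'\le n$, with $C'$ sufficiently large in terms of $\epsilon$ and the model constants. There is a randomized map that takes $\mathcal J\succ0$ and $Y=A+G\mathcal J^{-1/2}$ to a continuous path. If $A\in\mathcal A$ and $\mathcal J\succeq(1+\epsilon)T'C_A$, the law of this path is within total variation $C'/n$ of $\mathbb W_A^{T'}$.
\end{lemma}

\begin{proof}
Let $x\in\R^d$ satisfy $\mathcal J':=\mathcal J-xx^\top\succ0$. With a fresh $g\sim\mathcal N(0,I_d)$, put
\[
o:=Yx+(1-x^\top\mathcal J^{-1}x)^{1/2}g,\qquad Y':=(Y\mathcal J-ox^\top)(\mathcal J')^{-1}.
\]
Then $o\sim\mathcal N(Ax,I_d)$. Each row of $Y\mathcal J$ has covariance $\mathcal J$, and its covariance with the corresponding entry of $o$ is $x$. Hence $Y'$ is independent of $o$ and has the law of $A+G(\mathcal J')^{-1/2}$. The step can thus be repeated with $x$ depending on the earlier answers.

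Let $T''=T'+t_0$, where $t_0$ is a large constant multiple of $\ell$. Choose $h\in[n^{-4}/2,n^{-4}]$ dividing $T''$. Starting from $\bar X_0=0$, query $x=\sqrt h\,\bar X_{jh}$ and set $\bar X_{(j+1)h}=\bar X_{jh}-\sqrt h\,o$. Interpolate with independent Brownian bridges. Return the zero path if $\mathcal J'\succ0$ ever fails. Until then, $\bar X$ is the continuous Euler scheme for the Brownian OU process $X^\circ$ started at zero.

By Girsanov's theorem, the Kullback--Leibler divergence of $X^\circ$ from this Euler scheme is
\[
\tfrac12\,\E\int_0^{T''}|A(X^\circ_t-X^\circ_{h\lfloor t/h\rfloor})|^2dt\le CdhT''\le C/n^2.
\]
By Pinsker's inequality it suffices to bound the probability of failure under the law of $X^\circ$.

For $|u|=1$, consider the Gaussian vector $(\sqrt h\langle u,C_A^{-1/2}X^\circ_{jh}\rangle)_{jh<T''}$. Its expected squared norm is at most $T''$. Its covariance has bounded absolute row sums, because $C_A\succeq I/(2M)$ and $\|\Cov(X^\circ_t,X^\circ_s)\|_\op\le\Lambda Ke^{-a|t-s|}$. Its norm therefore exceeds $(1+\epsilon/10)\sqrt{T''}$ with probability at most $e^{-c\epsilon^2T'}$. A union bound over an $(\epsilon/10)$-net of at most $(30/\epsilon)^d$ unit vectors gives, with probability at least $1-1/n$,
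\[
h\sum_{jh<T''}X^\circ_{jh}(X^\circ_{jh})^\top\preceq(1+\epsilon/2)T''C_A\prec\mathcal J.
\]
On this event no failure occurs. Finally, discard the interval $[0,t_0)$. The law of $X^\circ_{t_0}$ is within $C\sqrt d\,e^{-2at_0}\le1/n$ of $\mathcal N(0,C_A)$, and the Markov property completes the proof.
\end{proof}

\section{Probabilistic verification for the L\'evy--OU increments}\label{sec:verification}

Let $\mathcal F_k$ be generated by $X_0,\dots,X_k$ and the auxiliary variables with index at most $k$. We use the following consequence of the matrix Freedman inequality \citep{Tropp2011}. Let $M_k$ be matrix martingale differences with dimensions at most $n$ and $\|M_k\|_\op\le r_*$, and fix $w_*>0$. Outside an event of probability $n^{-2}$,
\begin{equation}
\Bigl\|\sum_kM_k\Bigr\|_\op\le C\bigl(\sqrt{w_*\ell}+r_*\ell\bigr)\label{eq:freedman}
\end{equation}
whenever both $\sum_k\E[M_kM_k^\top\mid\mathcal F_{k-1}]$ and $\sum_k\E[M_k^\top M_k\mid\mathcal F_{k-1}]$ have norm at most $w_*$.

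\subsection{Localized covariance and pilot}

\begin{lemma}\label{lem:gram}
Fix $j\in\{0,\dots,J\}$. Let $w_k\in[0,3\ell]$ be adapted, with $\E[w_k^2\mid\mathcal F_{k-1}]\le2$. With probability at least $1-Cn^{-2}$,
\[
\|\mathcal C_j-\mathcal C\|_\op+\Bigl\|\frac\Delta{T_j}\sum_{k\in\mathcal K_j}\bigl(w_k-\E[w_k\mid\mathcal F_{k-1}]\bigr)z_kz_k^\top\Bigr\|_\op\le C\ell\sqrt{d/T_j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:regime}, $T_j\ge d\ell^2$. Extend $Z$ to negative times by an independent copy. Let $t_0=h\Delta$, with $h$ an integer, be within $\Delta$ of a large constant multiple of $\ell$. Put
\[
X_k':=\int_{k\Delta-t_0}^{k\Delta}e^{-(k\Delta-t)A}dZ_t.
\]
For $k\ge h$, the difference $X_k-X_k'=e^{-t_0A}X_{k-h}$ has $L^2$ norm at most $n^{-5}$. Likewise, each $X_k'$ is within $n^{-5}$ in $L^2$ of a vector with law $\pi$. The map $x\mapsto z(x)z(x)^\top$ is bounded by $Cd$ and is $C\sqrt d$-Lipschitz. By Markov's inequality, replacing $X$ with $X'$ in both $\mathcal C_j$ and $\mathcal C$ changes $\mathcal C_j-\mathcal C$ by at most $Cd\ell/T_j+C/n$, outside an event of probability $Cn^{-2}$. The first term accounts for the first $h$ indices.

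Cut $\mathcal K_j$ into consecutive blocks of $h$ indices, the last possibly shorter. Let $B_i$ be the sum of $\Delta z(X'_{k-1})z(X'_{k-1})^\top$ over block $i$. The even-numbered $B_i$ are independent, and so are the odd-numbered ones. Moreover $0\preceq B_i\preceq Cd\ell I$, whence $\sum_i\E B_i^2\preceq Cd\ell T_jI$. Applying \eqref{eq:freedman} to each family, with its own filtration, gives
\[
\Bigl\|\sum_i(B_i-\E B_i)\Bigr\|_\op\le C\bigl(\ell\sqrt{dT_j}+d\ell^2\bigr).
\]
This bounds $\|\mathcal C_j-\mathcal C\|_\op$ and shows that $\|\mathcal C_j\|_\op\le C$. For the weighted sum, multiplied by $T_j$, use \eqref{eq:freedman} with $r_*=Cd\ell$ and $w_*=CdT_j$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Put $H:=D-\widehat D$. With probability at least $1-Cn^{-2}$, the construction does not stop at the pilot stage, and
\begin{equation}
\|\mathcal C_0-\mathcal C\|_\op+\|H\|_\op\le C\ell\sqrt{d/T},\qquad\Omega^{-1}\succeq(1-2\varepsilon)C_\loc.\label{eq:pilot}
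\end{equation}
\end{lemma}

\begin{proof}
The claims about $\mathcal C_0$ and $\Omega$ follow from Lemma~\ref{lem:gram} and \eqref{eq:Cbounds}. In the rest of the proof, sums run over those $k\in\mathcal K_0$ with $\chi_k>0$. For such $k$ we have $\E[|X_k-X_{k-1}|^2\mid\mathcal F_{k-1}]\le C\Delta d$, so $\Prob(a_k=0\mid\mathcal F_{k-1})\le Cd/n$. By Lemma~\ref{lem:gram} with $w_k=a_k$, the matrix inverted in the definition of $\widehat D$ dominates $cTI$. By \eqref{eq:var}, it remains to show that
\[
\Bigl\|\sum_ka_k\chi_k^2\xi_kX_{k-1}^\top\Bigr\|_\op\le C\ell\sqrt{dT}.
\]
For every square-integrable scalar $\phi$, the Cauchy--Schwarz inequality in each direction gives
\begin{equation}
|\E[\phi\,\xi_k]|\le(q\Delta)^{1/2}(\E\phi^2)^{1/2},\label{eq:cs}
\end{equation}
and the same holds conditionally on $\mathcal F_{k-1}$. Hence $\beta_k:=\E[a_k\xi_k\mid\mathcal F_{k-1}]=-\E[(1-a_k)\xi_k\mid\mathcal F_{k-1}]$ satisfies $|\beta_k|^2\le C\Delta d/n$. The predictable part of the sum has norm at most
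\[
\Bigl(\sum_k|\beta_k|^2\Bigr)^{1/2}\Bigl\|\sum_k\chi_k^2X_{k-1}X_{k-1}^\top\Bigr\|_\op^{1/2}\le C(\Delta d)^{1/2}(T/\Delta)^{1/2}=C\sqrt{dT}.
\]
Since $|a_k\xi_k|\le C\sqrt T$, the centered part is covered by \eqref{eq:freedman} with $r_*=C\sqrt{dT}$ and $w_*=CdT$.
\end{proof}

For $k\notin\mathcal K_0$, we have $y_k=m_k-\xi_k$ with $m_k:=\Delta HX_{k-1}$. On the event \eqref{eq:pilot},
\begin{equation}
|m_k|^2\le C\Delta\,d^2\ell^2/n\le\varepsilon\Delta\qquad\text{whenever }\chi_k>0.\label{eq:m}
\end{equation}

\subsection{The bias of the filter}

Define
\[
p(m):=\E\psi(m-\xi_1),\qquad\beta(m):=-\E[\xi_1\psi(m-\xi_1)]/p(m).
\]
Then $\E[f_k\mid\mathcal F_{k-1}]=p(m_k)$ and $\E[y_k\mid\mathcal F_{k-1},f_k=1]=m_k+\beta(m_k)$.

\begin{lemma}\label{lem:filter}
If $|m|^2\le\Delta$, then
\[
1-p(m)\le C\frac{d^2\ell^4}{n},\qquad|\beta(0)|\le C\sqrt\Delta,\qquad|\beta(m)-\beta(0)|\le C\frac{d\ell^4}{n}|m|.
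\]
\end{lemma}

\begin{proof}
Note that $\Delta/\eta^2=d\ell^4/(c_\eta n)$. The first bound follows from $1-\psi(y)\le|y|^2/\eta^2$. It implies $p(m)\ge1/2$, and \eqref{eq:cs} then gives the second bound. Next,
\[
|\psi(m-\xi_1)-\psi(-\xi_1)|\le\bigl(2|\langle m,\xi_1\rangle|+|m|^2\bigr)/\eta^2,
\]
and the right side has $L^2$ norm at most $C\sqrt\Delta|m|/\eta^2$. Between $0$ and $m$, the denominator of $\beta$ therefore changes by at most $C\sqrt\Delta|m|/\eta^2$. By \eqref{eq:cs}, the numerator has norm at most $C\sqrt\Delta$ and changes by at most $C\Delta|m|/\eta^2$. The third bound follows.
\end{proof}

\subsection{Convergence of the feedback}

\begin{lemma}\label{lem:feedback}
With probability at least $1-C/n$, \eqref{eq:pilot} holds, no $P_j$ is reset, $\sum_kE_k\le2n$, and
\begin{equation}
\Delta\sum_kV_kV_k^\top\preceq\frac{1+5\varepsilon}{T}\,\Omega,\qquad\Delta\sum_kE_kf_kV_kV_k^\top\preceq\frac CT\,I.\label{eq:VV}
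\end{equation}
\end{lemma}

\begin{proof}
We have $\max_kE_k\le3\ell$ and $\sum_kE_k\le2n$ outside an event of probability $C/n$. Put
\[
\widetilde{\mathcal C}_j:=\frac{\Delta}{T_j}\sum_{k\in\mathcal K_j}E_kf_kz_kz_k^\top.
\]
Apply Lemma~\ref{lem:gram} to every fold $j\ge1$, with $w_k=f_k\min\{E_k,3\ell\}$. The conditional mean of $w_k$ is $(1-n^{-3})p(m_k)$. Together with Lemmas~\ref{lem:pilot} and~\ref{lem:filter}, this gives, with probability at least $1-C/n$,
\[
\|\mathcal C_j-\mathcal C_0\|_\op+\|\widetilde{\mathcal C}_j-\mathcal C_0\|_\op\le C\ell\sqrt{d/T_j}+Cd^2\ell^4/n\qquad(1\le j\le J).
\]
Recall that $T_1\ge T/2$ and $T_j\ge cT/\ell$. For large $C_1$, the right side is at most $\varepsilon/(\kappa\ell)$ when $j=1$, and at most $\varepsilon/\kappa$ when $j\ge2$. The recursion \eqref{eq:feedback} reads
\[
P_j=(\mathcal C_0-\widetilde{\mathcal C}_j)\,\mathcal C_0^{-1}P_{j-1}.
\]
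Hence $\|P_j\|_\op\le\varepsilon^j/\ell$ for $j\ge1$, and no reset occurs.

Fold $j$ contributes $T_j^{-1}P_{j-1}^\top\mathcal C_0^{-1}\mathcal C_j\mathcal C_0^{-1}P_{j-1}$ to the first sum in \eqref{eq:VV}. For $j=1$ this is at most $(1+\varepsilon)\Omega/T_1\preceq(1+4\varepsilon)\Omega/T$. The other folds contribute at most $C/(\ell T)$ in norm altogether. This is below $\varepsilon/(\kappa T)$ because $\ell\ge\log C_1$. The second sum is treated in the same way, with $\widetilde{\mathcal C}_j$ in place of $\mathcal C_j$.
\end{proof}

\subsection{The law of the output}

\begin{proposition}\label{prop:D}
Let $\sigma_D^2=(1+11\varepsilon)q/T$. Under Assumption~\ref{ass:model} and \eqref{eq:regime},
\[
\TV\bigl((\Omega,Y_D),\ (\Omega,D+\sigma_DG\Omega^{1/2})\bigr)\le Cd^2\ell^5/n.
\]
\end{proposition}

\begin{proof}
Stopping at the pilot stage has probability at most $C/n$ and can be ignored. Let $\mathcal G_{k-1}=\mathcal F_{k-1}\vee\sigma(f_k)$ and $\mu_k=\E[U_k\mid\mathcal G_{k-1}]$. By \eqref{eq:YD},
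\begin{equation}
Y_D=D+\Bigl[\sum_k(\zeta_kU_k-E_k\mu_k)+N_1\Bigr]+\mathcal R+N_2,\qquad\mathcal R:=\sum_kE_k\mu_k-H.\label{eq:decomposition}
\end{equation}

\emph{The bracket.} We always have $\|U_k\|_F\le u_0:=C\eta\sqrt d/T$, so $\tau^2u_0^2\le Cc_\eta/(\ell T)$. In this step the constants $C$ do not depend on $c_\eta$. On the event of Lemma~\ref{lem:feedback}, \eqref{eq:m} and \eqref{eq:VV} give
\[
\sum_k\E\bigl[v_k\vecop(U_k)\vecop(U_k)^\top\mid\mathcal F_{k-1}\bigr]\preceq(1+\varepsilon)^2q\Delta\sum_kV_kV_k^\top\otimes I_d\preceq(1+8\varepsilon)\mathcal S.
\]
The summands of $\Gamma$ are positive semidefinite, have dimension $d^2\le n$, and have norm at most $\tau^2u_0^2$. Thus \eqref{eq:freedman} applies with $r_*=\tau^2u_0^2$ and $w_*=C\tau^2u_0^2/T$. With probability at least $1-C/n$,
\[
\Gamma+\tau^2u_0^2I\preceq(1+8\varepsilon)\mathcal S+\frac{C(\sqrt{c_\eta}+c_\eta)}{T}I.
\]
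Since $\mathcal S\succeq I/(\kappa T)$, we can fix $c_\eta$ so that the right side is at most $(1+10\varepsilon)\mathcal S$. Apply Proposition~\ref{prop:martingale} conditionally on the pilot data, and then average over them. Jointly with $\Omega$, the bracket is within $C/n$ of a conditionally centered Gaussian matrix with covariance $(1+10\varepsilon)\mathcal S$.

\emph{The remainder.} Work on the event of Lemma~\ref{lem:feedback}. Let $H_+=[\,H,\ \beta(0)/\Delta\,]\in\R^{d\times(d+1)}$. Let $r_k=\chi_k\{\beta(m_k)-\beta(0)\}$, with $r_k=0$ if $\chi_k=0$. Then $\mu_k=f_k(\Delta H_+z_k+r_k)V_k^\top$. The recursion \eqref{eq:feedback} telescopes to $\Delta\sum_kE_kf_kz_kV_k^\top=P_0-P_J$, and $H_+P_0=H$. Therefore
\[
\mathcal R=-H_+P_J+\sum_kE_kf_kr_kV_k^\top.
\]
Since $\|H_+\|_\op\le C\sqrt n$ and $\|P_J\|_\op\le n^{-4}$, we have $\sqrt T\|H_+P_J\|_F\le C/n$. By \eqref{eq:VV}, Lemma~\ref{lem:filter} and \eqref{eq:m},
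\begin{align*}
T\Bigl\|\sum_kE_kf_kr_kV_k^\top\Bigr\|_F^2
&\le T\Bigl\|\sum_kE_kf_kV_kV_k^\top\Bigr\|_\op\sum_kE_k|r_k|^2\\
&\le\frac C\Delta\cdot n\cdot\frac{d^2\ell^8}{n^2}\cdot\frac{\Delta d^2\ell^2}{n}=C\frac{d^4\ell^{10}}{n^2}.
\end{align*}
Given all the other variables, $N_2$ is Gaussian with covariance $\varepsilon\mathcal S\succeq cI/T$. Deleting $\mathcal R$ from \eqref{eq:decomposition} therefore changes the joint law with $\Omega$ by at most
\[
\E\min\{1,C\sqrt T\|\mathcal R\|_F\}\le Cd^2\ell^5/n.
\]
Finally, $(1+11\varepsilon)\mathcal S$ is the covariance of $\vecop(\sigma_DG\Omega^{1/2})$.
\end{proof}

\section{Main comparison theorems}\label{sec:main}

Fix $\delta\in(0,1)$. Choose $C_0$, depending only on the model constants, such that $e^{2M\Delta}(1+6M\kappa\Delta)^2\le1+C_0\Delta$ for $\Delta\le1/(2M)$. Put
\[
T_*:=\frac{1-\delta}{1+C_0\Delta}\,T,\qquad\epsilon_n:=C_2\,\frac{d^2\log^5n}{n}.
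\]
In this section $C_1$ and $C_2$ are sufficiently large constants that depend only on $\delta$ and the model constants. The algorithms use the observations, $\Delta$, $\delta$ and the model constants. They use neither $A$ nor the law of $Z$.

\begin{theorem}\label{thm:main}
Suppose that $\Delta\le1/(2M)$, $T\ge C_1d\log^4n$ and $n\ge C_1d^2\log^5n$. There is a randomized algorithm that maps $(X_0,\dots,X_n)$ to matrices $\mathcal J\succ0$, $Y_A$ and $Y$ with the following properties. For every model satisfying Assumption~\ref{ass:model},
\begin{equation}
\TV\bigl((\mathcal J,Y_A),\ (\mathcal J,A+G\mathcal J^{-1/2})\bigr)\le\epsilon_n,\qquad\Prob(\mathcal J\succeq T_*C_\loc)\ge1-\epsilon_n,\label{eq:main1}
\end{equation}
and
\begin{equation}
\TV\bigl(Y,\ A+(\lambda T_*)^{-1/2}G\bigr)\le\epsilon_n.\label{eq:main2}
\end{equation}
\end{theorem}

\begin{proof}
Take $\varepsilon=\delta/20$. Let $Y_A$ be the result of applying Lemma~\ref{lem:log} to $(\Omega,Y_D)$, and let $\mathcal J=\sigma_A^{-2}\Omega^{-1}$. Randomized maps do not increase total variation, so Proposition~\ref{prop:D} gives the first claim. On the event \eqref{eq:pilot},
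\[
\mathcal J\succeq\frac{(1-2\varepsilon)T}{(1+\varepsilon)(1+11\varepsilon)(1+C_0\Delta)}\,C_\loc\succeq T_*C_\loc.
\]
For \eqref{eq:main2}, set $Y=Y_A+G_1\{(\lambda T_*)^{-1}I-\mathcal J^{-1}\}^{1/2}$ when $\mathcal J\succeq\lambda T_*I$, and $Y=0$ otherwise.
\end{proof}

The random matrix $\mathcal J$ in \eqref{eq:main1} retains the dependence of the information on the direction. This allows the jumps to be removed without losing a condition number.

\begin{theorem}\label{thm:brownian}
Under the sampling conditions of Theorem~\ref{thm:main}, fix $\theta\in[\lambda/\Lambda,1]$. There is a randomized algorithm that maps $(X_0,\dots,X_n)$ to a continuous path whose law is within total variation $\epsilon_n$ of $\mathbb W_A^{\theta T_*}$, for every model satisfying Assumption~\ref{ass:model} and $C_\loc\succeq\theta C_A$.

The last condition always holds with $\theta=\lambda/\Lambda$. It holds with $\theta=1-\delta$ if $\Sigma=I$, one of the moment conditions of Proposition~\ref{prop:design}(a) is satisfied, and $R$ is a sufficiently large constant.
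\end{theorem}

\begin{proof}
Apply \eqref{eq:main1} with $\delta/2$ in place of $\delta$. Since $1-\delta/2\ge(1+\delta/2)(1-\delta)$, the event in \eqref{eq:main1} implies $\mathcal J\succeq(1+\delta/2)\theta T_*C_A$. Now apply Lemma~\ref{lem:path} conditionally on $\mathcal J$, with $T'=\theta T_*$, and enlarge $C_1$ and $C_2$. The two final statements follow from $C_A\preceq\Lambda I$ and from Proposition~\ref{prop:design}, because $C_\infty=C_A$ when $\Sigma=I$.
\end{proof}

Let $\Theta\subseteq\mathcal A$ be any set of drifts, and consider any decision problem about $A$ with loss in $[0,1]$. Let $\mathfrak R_{\mathrm G}(v)$ be its minimax risk over $\Theta$ when $A+\sqrt v\,G$ is observed. Let $\mathfrak R_{\mathrm W}(t)$ be its minimax risk when a path with law $\mathbb W_A^t$ is observed. Randomized rules are allowed.

\begin{corollary}\label{cor:risk}
Let $\mathcal P$ be a family of models with $A\in\Theta$ that satisfy Assumption~\ref{ass:model} and $C_\loc\succeq\theta C_A$, where $\theta\in[\lambda/\Lambda,1]$. Suppose that $\mathcal P$ contains the stationary standard Brownian model for each $A\in\Theta$. Under the sampling conditions of Theorem~\ref{thm:main}, the minimax risk $\mathfrak R$ over $\mathcal P$, based on $(X_0,\dots,X_n)$, satisfies
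\begin{gather*}
\mathfrak R_{\mathrm W}(T)\le\mathfrak R\le\mathfrak R_{\mathrm W}(\theta T_*)+\epsilon_n,\\
\mathfrak R_{\mathrm G}\Bigl(\frac1{2\Lambda T}\Bigr)-\epsilon_n\le\mathfrak R\le\mathfrak R_{\mathrm G}\Bigl(\frac1{\lambda T_*}\Bigr)+\epsilon_n.
\end{gather*}
\end{corollary}

\begin{proof}
For the upper bounds, compose a decision rule with the algorithm of Theorem~\ref{thm:brownian} or Theorem~\ref{thm:main}. For the first lower bound, restrict $\mathcal P$ to its Brownian models and reveal the whole path. The second follows from the first by Lemma~\ref{lem:path}, with $\epsilon=1$, $T'=T$ and $\mathcal J=2\Lambda TI$.
\end{proof}

Losses of the form $\one\{\|\widehat A-A\|>t\}$ are allowed, so Corollary~\ref{cor:risk} covers estimation rates in any norm, as well as testing and support recovery. We now return to the questions raised by \citet{Palaisti2026}.

\begin{corollary}\label{cor:LS}
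Assume the conditions of Theorem~\ref{thm:main} and $d\ge2$, and put $\sigma=(\lambda T_*)^{-1/2}$. Let $q_\gamma$ be the $(1-\gamma)$-quantile of $\|G\|_\infty$. The $d^2$ intervals $Y_{ij}\pm\sigma q_\gamma$ have simultaneous coverage within $\epsilon_n$ of $1-\gamma$.

Suppose also that $A=L+S$, with $\rank L\le r$, $\|S\|_0\le s$ and $\|L\|_\infty\le\alpha/d$ for a known $\alpha$. Put $t=4\sigma\sqrt{\log d}+\alpha/d$, and let
\[
(\widehat L,\widehat S)\in\arg\min_{\|L'\|_\infty\le\alpha/d,\ S'}\Bigl\{\tfrac12\|Y-L'-S'\|_F^2+16\sigma\sqrt d\,\|L'\|_*+4t\|S'\|_1\Bigr\}.
\]
With probability at least $1-d^{-2}-\epsilon_n$,
\[
\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\le C\Bigl(\frac{rd+s\log d}{T}+\frac{\alpha^2s}{d^2}\Bigr).
\]
On the same event, if every nonzero entry of $S$ exceeds $2t$ in absolute value, then the support of $S$ equals $\{(i,j):|Y_{ij}|>t\}$.
\end{corollary}

\begin{proof}
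The coverage statement is immediate from \eqref{eq:main2}. By \eqref{eq:main2} and Gaussian tail bounds, $W=Y-A$ satisfies $\|W\|_\op\le4\sigma\sqrt d$ and $\|W\|_\infty\le4\sigma\sqrt{\log d}$ with the stated probability. \citet[Corollary~1]{ANW2012} show that the displayed program, with any penalties $\lambda_*\ge4\|W\|_\op$ and $\lambda_1\ge4\|W\|_\infty+4\alpha/d$, has total squared component error $O(r\lambda_*^2+s\lambda_1^2)$. This gives the error bound. The support statement follows from $\|Y-S\|_\infty\le t$.
\end{proof}

\section{Necessity of the two thresholds}\label{sec:lower}

For $\sigma_0>0$, define the deficiency
\[
\mathfrak d(\sigma_0):=\inf_Y\ \sup\ \TV\bigl(Y,\ A+\sigma_0T^{-1/2}G\bigr).
\]
The infimum is over all randomized functions $Y$ of $(X_0,\dots,X_n)$. The supremum is over all models satisfying Assumption~\ref{ass:model}.

\begin{theorem}\label{thm:lower}
Take $M=2$, $K=1$, $a=1/2$, $\lambda=1/32$, and let $R$ be a sufficiently large universal constant. Let $d,T\to\infty$ with $\Delta\le1/4$. If $T=o(d)$, or if $n=o(d^2/\log^2d)$, then $\liminf\mathfrak d(\sigma_0)\ge1/2$ for every fixed $\sigma_0$.
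\end{theorem}

The second case adapts the correlation argument used in tracing attacks \citep{DSSUV2015}. Any accurate output must be correlated with the jumps that occurred. Gaussian noise cannot be so correlated with a short list of possible jumps that is fixed in advance.

\begin{proof}
All models below start at $X_0=0$ and have drift $I+N$, where $N$ consists of one off-diagonal block of norm at most one. Such drifts belong to $\mathcal A$, since their symmetric part dominates $I/2$. If $I/4\preceq\Sigma\preceq I$ and all jumps have squared norm at most $4d$, then Proposition~\ref{prop:design}(a) verifies Assumption~\ref{ass:model}.

\emph{The case $T=o(d)$.} Let the first coordinate of $Z$ be compound Poisson, with intensity $1/d$ and symmetric jumps $\pm\sqrt d$. Let the other coordinates be independent standard Brownian motions. The drifts $I$ and $I+e_2e_1^\top$ produce the same path until the first jump. The two data laws are therefore within $T/d\to0$ in total variation. The distance between the two Gaussian targets tends to one, and the triangle inequality gives the claim.

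\emph{The case $n=o(d^2/\log^2d)$.} Let $p=\lfloor d/2\rfloor$. If $d$ is odd, the last coordinate is an independent standard OU process and plays no role. Write $X=(X^+,X^-)$ and $Z=(Z^+,Z^-)$, and let
\[
A=\begin{pmatrix}I_p&B\\0&I_p\end{pmatrix}.
\]
Let $Z^-$ be compound Poisson with intensity one and jumps uniform on $\{\pm\sqrt p\,e_i\}$. Put $\varrho=100\log d$. Let $Z^+$ be an independent compound Poisson process with intensity $\varrho/\Delta$ and jumps uniform on
\[
\bigl\{\pm(\Delta/2\varrho)^{1/2}g_i:1\le i\le d^5\bigr\}.
\]
Place a prior on the parameters: the entries of $B$ are i.i.d.\ $\mathcal N(0,1/(9p))$ and, independently, the $g_i$ are i.i.d.\ $\mathcal N(0,I_p)$. With probability tending to one,
\begin{equation}
\|B\|_\op\le1,\qquad\max_i|g_i|^2\le4p,\qquad\tfrac12I\preceq d^{-5}\sum_ig_ig_i^\top\preceq2I.\label{eq:goodprior}
\end{equation}
On this event the model satisfies Assumption~\ref{ass:model}.

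Let $Y$ be any output whose worst-case distance from the Gaussian target is $\gamma$. Let $Y_{12}$ be its upper right block and $F=B-Y_{12}$. With $t=8\sigma_0(p\log d/T)^{1/2}$, define
\[
\mathcal E:=\Bigl\{\max_i\|F^\top g_i\|_\infty\le t,\ |\langle F,B\rangle|\le t\Bigr\}.
\]
For fixed parameters satisfying \eqref{eq:goodprior}, a union bound shows that $\mathcal E$ has probability $1-o(1)$ under the Gaussian target, uniformly in these parameters. Under the prior, therefore,
\begin{equation}
\Prob(\mathcal E)\ge1-\gamma-o(1).\label{eq:Elarge}
\end{equation}

Let $\mathcal H$ be generated by $Z^-$ and by the times, signs and labels $i$ of the jumps of $Z^+$. With probability $1-o(1)$, every sampling interval contains between $\varrho/2$ and $2\varrho$ jumps of $Z^+$, and no label occurs twice in $[0,T]$. We work on this $\mathcal H$-measurable event. Given $\mathcal H$, the data are equivalent to
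\[
o_k:=e^{-\Delta}X^+_{k-1}-X^+_k=Bu_k-\xi_k^+,\qquad u_k:=\int_{(k-1)\Delta}^{k\Delta}e^{-(k\Delta-s)}X^-_s\,ds.
\]
Because the labels are distinct, the innovations $\xi_k^+$ are conditionally independent $\mathcal N(0,s_k^2I_p)$ vectors, independent of $B$, with $s_k^2\ge\Delta/8$.

This is a Gaussian linear model. Given $\mathcal H$ and the data, the rows of $B$ are independent Gaussian vectors with common precision $\Pi$, and $B$ has mean $\bar B$, where
\[
\Pi=9pI+\sum_ks_k^{-2}u_ku_k^\top,\qquad\bar B=\Bigl(\sum_ks_k^{-2}o_ku_k^\top\Bigr)\Pi^{-1}.
\]
Put $W=B-\bar B$ and
\[
\Psi:=\langle F,W\Pi\rangle=\langle W,W\Pi\rangle+\langle\bar B-Y_{12},W\Pi\rangle.
\]
Given $\mathcal H$, the data and $Y$, the first term is chi-square with $p^2$ degrees of freedom and the second is symmetric. Hence
\begin{equation}
\Prob(\Psi\ge p^2/2)\ge1/2-o(1).\label{eq:Psilarge}
\end{equation}

On the other hand, $W\Pi=9pB+\sum_ks_k^{-2}\xi_k^+u_k^\top$. On $\mathcal E$ we have $\|F^\top\xi_k^+\|_\infty\le(2\varrho\Delta)^{1/2}t$, and so
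\[
|\Psi|\le9pt+8(2\varrho/\Delta)^{1/2}\,t\sum_k\|u_k\|_1.
\]
Since $\E\|X_s^-\|_1\le\sqrt p$, we have $\E\sum_k\|u_k\|_1\le T\sqrt p$. The right side above thus has expectation $O(p^{3/2}\sqrt{\log d}+p\sqrt n\log d)=o(p^2)$. Markov's inequality and \eqref{eq:Psilarge} give $\Prob(\mathcal E)\le1/2+o(1)$. By \eqref{eq:Elarge}, $\gamma\ge1/2-o(1)$.
\end{proof}

\section{Computation and tuning}

We count real arithmetic operations, and treat standard matrix functions and sampling from explicit one-dimensional densities as primitives. After the pilot, the reduction makes one chronological pass through the data. Forming $\Gamma$ takes $O(nd^4)$ operations. The Gaussian completions in \eqref{eq:YD} and Lemma~\ref{lem:log} involve matrices of order $d^2$. The path of Lemma~\ref{lem:path} uses polynomially many rank-one updates. All reductions therefore run in time polynomial in $n$ and $d$. A polynomial-time procedure for the Gaussian matrix model yields one for the L\'evy--OU model.

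The tuning parameters are $b\asymp\sqrt d$, $\eta\asymp\sqrt{T/d}/\log^2n$ and $\tau\asymp\log^{3/2}n$. They depend on neither the structure of the drift nor the tails of the L\'evy measure. Any later tuning takes place in a Gaussian model with known variance.

\section{Discussion}

Under Assumption~\ref{ass:model} and for a mesh below a fixed constant, two conditions decide, up to logarithms, whether L\'evy--OU data can be turned into a Gaussian observation of the drift. The horizon must exceed the dimension, and the number of observations must exceed the number of drift entries. Above these thresholds, sparsity, low rank, their sum, and any other structure can be studied in the Gaussian matrix model, at the cost of a constant factor in the horizon.

The results have limits. Theorem~\ref{thm:lower} concerns reductions that are valid uniformly over unknown noise laws. It does not exclude optimal rates for a particular loss or a particular noise law below the thresholds. The algorithm is randomized and needs the model constants. Its numerical constants and logarithmic powers have not been optimized, and we make no claim about its performance at moderate sample sizes. It remains open to find the exact logarithmic factors, to adapt to the model constants, and to treat drifts whose stability margin vanishes with the dimension.

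\end{document}
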